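# Uniqueness and Accuracy of Message Passing on Log-Concave Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy belief propagation (BP) refits each factor of a graphical model using the outputs of the other factors. On a graph with cycles these outputs feed back, so there may be several fixed points, and none need be accurate. For continuous non-Gaussian models, existing guarantees largely rely on weak coupling. We show that convexity of the factors is enough. With a Gaussian prior and smooth log-concave factors, BP has exactly one fixed point on every finite factor graph, at every coupling strength. Its average error is exponentially small in the girth, and the Bethe formula for the evidence is asymptotically exact on locally tree-like graphs. We also prove uniqueness for expectation propagation with full-covariance messages of any dimension, on any graph and without smoothness. That result rests on a variance inequality for non-symmetric quadratic forms.

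## 1 Introduction

Message passing is a standard way to approximate the marginals and the evidence of a probabilistic model. In BP, each factor combines its own likelihood term with approximations supplied by the other factors and returns a new approximation. Expectation propagation (EP) [21] does the same and projects the result onto Gaussians. Deciding when these equations have a unique solution, and when that solution is accurate, is a long-standing problem [9, 13, 23, 26].

Most known conditions require **weak coupling**: the update must be a contraction, or correlations must decay on the computation tree. Such conditions can fail even for sparse linear regression (Example 5.2).

In optimization and sampling, convexity replaces weak coupling. To our knowledge, whether it does so for message passing has remained open outside the Gaussian case [10]. The obvious argument is unavailable, because the Bethe free energy is not convex. Indeed, a jointly log-concave model can have two fixed points (Example 5.1). We seek a theory that (i) allows any graph and any coupling strength, (ii) covers vector-valued variables, and (iii) bounds the error at the fixed point.

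A similar feedback loop appears in the analysis of networked self-consuming generative models by Wei, Zhang and Zhang [28]. There, each model is refitted by maximum likelihood to its own data and its neighbors' outputs. Their key idea is to separate what a node does to a perturbation from how the graph carries it, and to dominate the latter by powers of a nonnegative *comparison matrix* $\mathbf D$. Stability follows when $\rho(\mathbf D)<1$.

Message passing is a network of the same kind. We control each factor by a one-sided inequality that can be summed over the graph. For BP, a comparison matrix like theirs then only has to bound the *speed* at which perturbations travel, so its spectral radius may be arbitrarily large. Appx. B discusses related work. Our contributions are as follows.

- **Uniqueness for loopy BP.** Smooth log-concave factors give exactly one fixed point on every graph (Sec. 3.2).
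- **Uniqueness for matrix-valued EP.** The same holds for Gaussian messages whose precision matrices need not commute (Sec. 3.3).
- **Topology-dependent accuracy.** The errors of the BP marginals and of the Bethe evidence decay exponentially in the girth, at a rate controlled by $\rho(\mathbf D)$ (Sec. 4).

## 2 Problem Formulation

Let $G$ be a finite connected factor graph with variables $\mathcal V$ and factors $\mathcal A$. Write $\partial a$ and $\partial v$ for neighborhoods, $n=|\mathcal V|$ and $n_v=|\partial v|\ge1$. Variable $x_v$ lies in $\mathbb R^{d_v}$, and $d=\sum_vd_v$. With $x_a=(x_v)_{v\in\partial a}$, the target is

$$
p(x)=Z^{-1}e^{-H(x)},\qquad H(x)=\sum_vU_v(x_v)+\sum_aV_a(x_a),\qquad U_v(x)=\tfrac12x^\top P_vx-h_v^\top x .
$$

**Information flow among factors.** Each edge carries a message $\varphi_{av}:\mathbb R^{d_v}\to\mathbb R$, defined up to additive constants and null sets. The *cavities* and *beliefs* are

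$$
\chi_{av}=U_v+\sum_{b\in\partial v\setminus a}\varphi_{bv},\qquad
q_v\propto e^{-U_v-\sum_{a\in\partial v}\varphi_{av}},\qquad
q_a\propto e^{-V_a-\sum_{v\in\partial a}\chi_{av}} .
$$

These definitions give the identity

$$
\sum_{a\in\partial v}\chi_{av}=U_v-(n_v-1)\log q_v+\text{const}. \tag{1}
$$

**Refitting loop.** Factor $a$ finds the density $q\in\mathcal Q$ that maximizes $\mathbb E_{q_a}\log q(x_v)$ and sets $\varphi_{av}=-\log q-\chi_{av}$. In BP, $\mathcal Q$ contains all densities. In EP, it contains all Gaussians on $\mathbb R^{d_v}$. EP for a single parameter vector is the case $n=1$.

**Objectives.** We ask two questions.

- If every $V_a$ is convex, does the loop have exactly one fixed point, whatever the graph?
- How does the cycle structure of the graph control the error at that fixed point?

Sec. 3 answers the first for BP and EP. Sec. 4 answers the second for BP.

## 3 Existence & Uniqueness Analysis

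### 3.1 Fixed Points and Technical Assumptions

**Definition 3.1 (Fixed point).** Suppose all beliefs are probability densities with finite second moments.

- The messages form a *BP fixed point* if, on every edge, the $x_v$-marginal of $q_a$ is $q_v$.
- They form an *EP fixed point* if they are quadratic, all cavities have positive definite Hessians, and on every edge $x_v$ has the same mean and covariance under $q_a$ and $q_v$.

**Assumption 3.2 (Log-concave factors).** Each $V_a$ is convex with values in $\mathbb R\cup\{+\infty\}$, $Z>0$, and $P_v\succeq\alpha I$ for some $\alpha>0$.

**Assumption 3.3 (Smooth factors, for BP only).** Each $V_a$ is finite and differentiable. There is a symmetric nonnegative $n\times n$ matrix $\mathbf D^a$, supported on $\partial a\times\partial a$, such that

$$
|\nabla_vV_a(x)-\nabla_vV_a(y)|\le\sum_uD^a_{vu}|x_u-y_u| .
$$

This holds whenever the gradients are Lipschitz. Examples include Gaussian, logistic, probit, softmax and Huber factors.

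**Definition 3.4 (Comparison matrix).** Let $\mathbf D=\operatorname{diag}(\|P_v\|_2)+\sum_a\mathbf D^a$. Write $K$ for its largest row sum and $\kappa=\rho(\mathbf D)/\alpha\ge1$.

### 3.2 Uniqueness for belief propagation

**Theorem 3.5 (Unique BP fixed point).** Under Assumptions 3.2 and 3.3, BP has exactly one fixed point. Its messages are convex.

The proof is in Appx. C.2. Uniqueness holds among all fixed points of Definition 3.1, with no convexity imposed on the messages in advance.

The proof lifts a fixed point to a stationary law of Langevin dynamics on the universal cover of $G$. This tree may carry many Gibbs measures. Those that come from fixed points are invariant under its symmetries, however, and invariance allows the convexity inequalities of the factors to be added without boundary terms.

### 3.3 Uniqueness for matrix-valued expectation propagation

EP beliefs agree only in two moments, so they do not define a law on the cover. We need a different local inequality.

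**Theorem 3.6 (Non-symmetric quadratic forms).** Let $Y\in\mathbb R^k$ be centered with density $e^{-W}$, where $W(y)-|y|^2/2$ is convex. For every vector $u$ and every square matrix $M$,

$$
\operatorname{Var}\big(u^\top Y+Y^\top MY\big)\le|u|^2+2\,\mathbb E|MY|^2 .
$$

The proof is in Appx. C.3. For symmetric $M$, the inequality follows from the argument of Cordero-Erausquin, Fradelizi and Maurey [5]. That case suffices when every $d_v=1$, and our contribution here is the non-commuting case. To see the difference, take $\operatorname{Cov}Y=\operatorname{diag}(s_i)$. The symmetric choice of $M$ bounds $\operatorname{Var}(Y_1Y_2)$ by the arithmetic mean of $s_1$ and $s_2$, whereas Theorem 3.6 gives their harmonic mean.

Moving a small quadratic term from the prior into each factor leaves the fixed-point beliefs unchanged (Lemma C.5). We therefore take each $V_a$ to be strongly convex. Let $\mathcal Z$ consist of all $z=(m_v,\Sigma_v)_v$ with $\Sigma_v\succ0$ and $m$ in the interior of $\{H<\infty\}$. For block-diagonal $C=\bigoplus_{v\in\partial a}C_v$ and $\Sigma_a=\bigoplus_{v\in\partial a}\Sigma_v$, define

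$$
\Psi_a(z;g,C)=-\log\int e^{-V_a(x)+g^\top(x-m_a)-\frac12(x-m_a)^\top C(x-m_a)}dx-\tfrac12\operatorname{tr}(C\Sigma_a).
$$

Let $\Phi_a(z)$ be its supremum over $g$ and $C\succeq0$. The free energy is

$$
F(z)=\sum_a\Phi_a(z)+\sum_v\Big[U_v(m_v)+\tfrac12\operatorname{tr}(P_v\Sigma_v)+\tfrac{n_v-1}2\log\det\Sigma_v\Big].
$$

Any two points of $\mathcal Z$ are joined by a *geodesic*

$$
m_v(s)=m_v+su_v,\qquad\Sigma_v(s)=\Sigma_v^{1/2}e^{2sX_v}\Sigma_v^{1/2},\qquad X_v=X_v^\top. \tag{2}
$$

**Theorem 3.7 (Unique EP fixed point).** Under Assumption 3.2, $F$ is strictly convex along every nonconstant geodesic. EP has exactly one fixed point, and its means and covariances minimize $F$.

As a consequence, a double-loop scheme of the type introduced in [14] converges globally. Both proofs are in Appx. C.4.

**Corollary 3.8 (A convergent scheme).** From any $z^0\in\mathcal Z$, the iterates

$$
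z^{j+1}\in\arg\min_z\ F(z)+\sum_vn_v\,\mathrm{KL}\big(\mathcal N(m_v,\Sigma_v)\,\|\,\mathcal N(m_v^j,\Sigma_v^j)\big)
$$

converge to the moments of the EP fixed point. Each subproblem is convex in $(m_v,\Sigma_v+m_vm_v^\top)_v$.

## 4 Accuracy Analysis

Let $q$ be the beliefs at the BP fixed point, $p_v$ the true marginals, and $\mathcal W_2$ the quadratic Wasserstein distance. The Bethe approximation to the evidence is

$$
\log Z_{\rm B}=-\sum_a\mathbb E_{q_a}[V_a+\log q_a]-\sum_v\mathbb E_{q_v}[U_v-(n_v-1)\log q_v].
$$

**Definition 4.1 (Acyclic neighborhoods).** For an integer $r\ge1$, a factor is *$r$-acyclic* if the nodes within $2r-1$ edges of it induce a tree. Let $\mathcal C_r$ be the set of variables adjacent to a factor that is not $r$-acyclic.

If $G$ has girth at least $4r$, then $\mathcal C_r$ is empty.

**Theorem 4.2 (Accuracy of BP).** Under Assumptions 3.2 and 3.3, for every $r\ge1$,

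$$
\sum_{v\notin\mathcal C_r}\mathcal W_2^2(p_v,q_v)\le\frac{16\,d}{\alpha}\,e^{-r/(2\kappa)} .
$$

If $\mathcal C_r$ is empty, then also

$$
|\log Z-\log Z_{\rm B}|\le4\kappa\,d\,e^{-r/(4\kappa)} .
$$

The proof is in Appx. C.5. Two features of the bound are worth noting.

- *There is no coupling threshold.* A larger $\rho(\mathbf D)$ slows the decay but never stops it.
- *The data enter only through curvature bounds.* For regression with the likelihoods listed in Sec. 3.1, the bound holds for all responses, even under misspecification.

**Special case: locally tree-like graphs.** A vanishing fraction of short cycles does no harm.

**Corollary 4.3 (The Bethe prediction is exact).** Consider a sequence of models satisfying Assumptions 3.2 and 3.3, with $n\to\infty$ and with $1/\alpha$, $K$ and $\max_vd_v$ bounded. Suppose $|\mathcal C_r|/n\to0$ for each fixed $r$. Then

$$
\frac1n\sum_v\mathcal W_2^2(p_v,q_v)\to0,\qquad\frac{\log Z-\log Z_{\rm B}}n\to0 .
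$$

This covers, for instance, Bayesian logistic and softmax regression on sparse random biregular designs with bounded entries, at any fixed prior variance.

## 5 Closed-Form Examples

In all three examples the variables are scalar and $U_v(x)=x^2/2$.

**Example 5.1 (Joint convexity is insufficient).** This phenomenon is known for Gaussian BP [6, 19]. On the complete graph with four variables, take $V_{uv}=wx_ux_v$ with $w=\sqrt3/5$. The Hessian of $H$ has positive eigenvalues $1+3w$ and $1-w$.

A common cavity $Cx^2/2$ is self-consistent when $C=1-2w^2/C$. Both roots, $2/5$ and $3/5$, exceed $w$ and so give normalizable beliefs. Thus BP and EP each have at least two fixed points.

**Example 5.2 (The update need not be a contraction).** Let each factor join three variables and each variable join five factors. Take $V_a=\frac12(\sum_{v\in\partial a}x_v)^2$. The fixed-point cavity precision solves $C=1+4C/(C+2)$, so $C=(3+\sqrt{17})/2$.

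One parallel update multiplies a common linear term in the messages by $-8/(C+2)\approx-1.44$. The fixed point is therefore unstable, whatever the girth. Theorems 3.5 and 4.2 still apply.

**Example 5.3 (Exponential decay is the right order).** On a ring of $n=2r$ variables, take $V_{uv}=(x_u-x_v)^2$. BP gives variance $\frac13$, while the true variance is $\frac13(1+2^{-n})/(1-2^{-n})$. Hence $\mathcal W_2(p_v,q_v)$ is of order $4^{-r}$ at every variable.

## 6 Conclusion

For message passing, convexity of each factor can take the place of weak coupling. It gives a unique fixed point on every graph, both for exact messages and for full-covariance Gaussian messages. For BP, the comparison matrix then converts the absence of short cycles into an explicit error bound.

## A Limitations and Future Directions

Our theorems concern fixed points. The plain iteration need not find them (Example 5.2), and Corollary 3.8 comes without a rate. The BP results require Lipschitz gradients, which excludes hard constraints. Theorem 4.2 bounds a sum over variables, and we do not claim that its dependence on $\kappa$ is optimal. We prove no accuracy bound for EP.

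## B Related Work

### B.1 Fixed Points of Belief Propagation

For discrete models, uniqueness follows from Gibbs uniqueness on the computation tree [26], from conditions on the Bethe free energy [13], or from a spectral-radius condition [23] similar in form to that of [28].

For continuous models, Noorshams and Wainwright [24] assume a contractive update. Moallemi and Van Roy [22] treat convex min-sum under scaled diagonal dominance. Lacker and Zhang [17] study homogeneous pair interactions on regular trees under a curvature condition.

The closest result to Theorem 3.5 is that of Du et al. [10], who prove uniqueness of the message precisions for linear Gaussian models. Gaussian BP is analyzed further in [6, 19, 27]. Theorem 3.5 needs neither Gaussian factors nor a dominance condition.

### B.2 Accuracy on Locally Tree-Like Graphs

The Bethe prediction is known to hold for ferromagnetic Ising models [8], for discrete models under uniqueness hypotheses [9], and for a diluted model with quadratic Hamiltonian [3]. Replica symmetry for log-concave disordered systems is studied in [1]. Theorem 4.2 is non-asymptotic and needs no randomness in the graph or the factors.

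The idea of coupling two Langevin dynamics to compare invariant Gibbs measures is due to Funaki and Spohn [12], who worked on $\mathbb Z^d$. The regrouping in Lemma C.2 is an instance of the mass-transport principle. Lemma C.1 is a finite-speed estimate of a standard kind, written as a continuous-time version of the comparison principle in [28].

### B.3 Expectation Propagation and Variance Inequalities

Dehaene and Barthelmé [7] locate an EP fixed point near each sufficiently sharp mode. The algorithms of [14, 25] are designed to reach stationary points. These results do not give uniqueness.

Our proof of Theorem 3.6 combines the Bochner argument of [5] with Fathi's moment-map Stein kernel [11]. Chen and Klartag [4] and Letwin [18] use this kernel for quadratic forms of isotropic log-concave vectors. We borrow from [18] the idea of adapting the metric to the matrix. Lemma C.4 is a finite-difference estimate of the kind found in [15, 16]. A non-commutative extension of the (B)-theorem in another form appears in [20]; we do not use it.

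## C Proofs

We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$ for a random vector.

### C.1 Langevin Dynamics on the Universal Cover

In C.1, C.2 and C.5, Assumptions 3.2 and 3.3 hold, and $R=\sqrt{d/\alpha}$.

**Normalization.** Translate the minimizer of $H$ to $0$. Subtract from each $V_a$ its tangent plane at $0$. Add the linear parts to the $U_v$ and subtract them from the messages. This preserves the beliefs and $\log Z-\log Z_{\rm B}$. Since $\nabla H(0)=0$, we may assume

$$
U_v(x)=\tfrac12x^\top P_vx,\qquad V_a(0)=0,\qquad\nabla V_a(0)=0,\qquad V_a\ge0 .
$$

For $\beta\in[0,1]$, the model with factors $\beta V_a$ satisfies the same hypotheses with the same $\alpha$ and $\mathbf D$.

**The cover.** Let $\hat G$ be the tree of non-backtracking walks from a fixed node of $G$, and let $\pi:\hat G\to G$ send a walk to its endpoint. The map $\pi$ is bijective on each neighborhood. The automorphisms $\gamma$ with $\pi\circ\gamma=\pi$ form a group that acts transitively on the lifts of each node and each edge. We write $\hat v$ for any lift of $v$.

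Give each lifted node the potential of its image. Then $\nabla_vH=P_vx_v+\sum_{a\in\partial v}\nabla_vV_a$ is defined on $\hat G$. So is the comparison matrix $\hat{\mathbf D}$, and it satisfies $\hat{\mathbf D}(\xi\circ\pi)=(\mathbf D\xi)\circ\pi$. The distance between two variables is the number of factors on the path between them.

A random family on $\hat G$ is *invariant* if the group preserves its law. For such a family put $[X]^2=\sum_{v\in\mathcal V}\|X_{\hat v}\|^2$. On $G$, every family counts as invariant and $[X]=\|X\|$.

**The dynamics.** On either graph, take independent Brownian motions $B_v$, independent of the initial state. For a set $S$ of variables, consider

$$
X_v(t)=X_v(0)-\int_0^t\nabla_vH(X(s))\,ds+\sqrt2B_v(t)\qquad(v\in S), \tag{3}
$$

with the other variables frozen. Unless stated otherwise, $S$ contains all variables.

The drift is $K$-Lipschitz in the Banach norm $\sup_v\|X_v\|$. For an initial state of finite norm, Picard iteration gives a unique solution. It is bounded in this norm on bounded time intervals, uniformly in $S$. When $S$ contains all variables, each Picard iterate commutes with the group. Solutions driven by the same noise from jointly invariant initial states therefore remain jointly invariant.

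**Lemma C.1 (Comparison principle).** Let $O$ be a set of variables of $\hat G$. Suppose $X$ and $Y$ satisfy (3), with the same noise and initial values, at all variables at distance less than $r$ from $O$. Put $e_v(t)=\|X_v(t)-Y_v(t)\|$. Then for $o\in O$,

$$
e_o(t)\le\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}\,\big(\hat{\mathbf D}^re(s)\big)_o\,ds .
$$

*Proof.* At every such variable, Assumption 3.3 gives $e_v(t)\le\int_0^t(\hat{\mathbf D}e(s))_v\,ds$. The matrix $\hat{\mathbf D}$ is nonnegative and links only variables at distance at most one. Starting from $o$, we may therefore apply this inequality $r$ times. ∎

**Lemma C.2 (Dissipation).** On either graph, jointly invariant square-integrable families satisfy

$$
\sum_{v\in\mathcal V}\mathbb E\big\langle X_{\hat v}-Y_{\hat v},\nabla_{\hat v}H(X)-\nabla_{\hat v}H(Y)\big\rangle\ge\alpha[X-Y]^2. \tag{4}
$$

Consequently:

1. Jointly invariant solutions with the same noise obey $[X(t)-Y(t)]\le e^{-\alpha t}[X(0)-Y(0)]$.
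2. An invariant solution that is stationary, or that starts at $0$, obeys $[X(t)]\le R$.

*Proof.* The priors contribute at least $\alpha[X-Y]^2$ to (4). Each edge $(a,v)$ of $G$ contributes

$$
\mathbb E\big\langle X_{\hat v}-Y_{\hat v},\nabla_{\hat v}V_{\hat a}(X)-\nabla_{\hat v}V_{\hat a}(Y)\big\rangle .
$$

By invariance, this is the same for every lift of the edge. We may thus evaluate all edges of $a$ at a single lift $\hat a$. Their sum is $\mathbb E\langle X_{\hat a}-Y_{\hat a},\nabla V_a(X_{\hat a})-\nabla V_a(Y_{\hat a})\rangle$, which is nonnegative by convexity. This proves (4).

The noise cancels in $X-Y$, so $\frac{d}{dt}[X-Y]^2\le-2\alpha[X-Y]^2$. This gives the first consequence. Itô's formula and (4) with $Y=0$ give $\frac d{dt}[X]^2\le-2\alpha[X]^2+2d$, which gives the second. ∎

**Lemma C.3 (Fixed points give stationary laws).** Each BP fixed point defines an invariant law $\mu$ on $\hat G$ that has factor marginals $q_a$ and is stationary for (3).

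*Proof.* Let $\Lambda$ be a finite subtree that contains all neighbors of its factors. Give its variables the density

$$
\frac{\prod_{a\in\Lambda}q_a}{\prod_{v\in\Lambda}q_v^{\deg_\Lambda(v)-1}}\ \propto\ \exp\Big(-\sum_{v\in\Lambda}U_v-\sum_{a\in\Lambda}V_a-\sum_{v\in\Lambda}\sum_{a\in\partial v\setminus\Lambda}\varphi_{av}\Big).
$$

Integrating out one outermost factor at a time shows that the left sides are consistent probability densities. Kolmogorov's theorem gives an invariant law $\mu$ with the stated marginals.

Fix a finite set $S$ of variables and let $\Lambda$ increase to $\hat G$. The right side shows that the conditional density of $x_S$, given all other variables, is proportional to

$$
\exp\Big(-\sum_{v\in S}U_v-\sum_{a:\,\partial a\cap S\ne\emptyset}V_a\Big).
$$

This is the stationary density of the finite-dimensional dynamics (3) on $S$. Hence the solution $X^S$ started from $\mu$ has law $\mu$ at all times.

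Now fix a finite set $O$, and let $S$ contain the variables at distance less than $r$ from it. Let $X$ be the full solution with the same initial state and noise. By Lemma C.1, for $o\in O$, $\|X_o(t)-X^S_o(t)\|$ is at most $(Kt)^r/r!$ times a constant independent of $r$. Letting $r\to\infty$ shows that $X(t)$ has law $\mu$. ∎

### C.2 Proof of Theorem 3.5

*Uniqueness.* Let $\mu,\mu'$ arise from two fixed points. Draw $X(0)\sim\mu$ and $Y(0)\sim\mu'$ independently, and use the same noise. Lemmas C.2 and C.3 give

$$
\mathcal W_2(q_a,q_a')\le[X(t)-Y(t)]\longrightarrow0 .
$$

So the beliefs coincide. Since $V_a$ is finite, $q_a$ determines each $\chi_{av}$ up to a constant. It then determines $\varphi_{av}=-\log q_v-\chi_{av}$.

*Existence.* Let $\mathcal K$ be the set of families of convex messages with $\varphi_{av}(0)=0$ and $K$-Lipschitz gradients. Use the norm $\max_{a,v}\sup_x|\varphi_{av}(x)|/(1+|x|)^3$, in which $\mathcal K$ is closed and convex.

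The function $N(\varphi)=\max_{a,v}|\nabla\varphi_{av}(0)|$ is continuous on $\mathcal K$, and its sublevel sets are compact by Arzelà–Ascoli. Within $\mathcal K$, pointwise convergence implies convergence in norm and locally uniform convergence of the gradients.

For $\beta\in[0,1]$, define

$$
\mathcal G_\beta(\varphi)_{av}(x_v)=-\log\int\exp\Big(-\beta V_a-\sum_{u\in\partial a\setminus v}\chi_{au}\Big)dx_{\partial a\setminus v}+\text{const},
$$

normalized to vanish at $0$. This function is convex by Prékopa's theorem. Since $K|x_v|^2/2-\beta V_a$ is convex in $x_v$, Hölder's inequality shows that $K|x_v|^2/2-\mathcal G_\beta(\varphi)_{av}$ is convex too. Hence $\mathcal G_\beta$ maps $\mathcal K$ into itself. It is jointly continuous in $(\beta,\varphi)$ by dominated convergence, and $\mathcal G_0=0$.

If $\varphi=\mathcal G_\beta(\varphi)$, then $\varphi$ is a BP fixed point for the factors $\beta V_a$. Lemmas C.2 and C.3 give $\mathbb E_{q_u}|x_u|\le R$ for all $u$. Also $\nabla\varphi_{av}(x_v)=\beta\,\mathbb E_{q_a}[\nabla_vV_a\mid x_v]$. Therefore

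$$
|\nabla\varphi_{av}(0)|\le K\,\mathbb E_{q_v}|x_v|+\mathbb E_{q_a}|\nabla_vV_a|\le2KR. \tag{5}
$$

Set $\beta(\varphi)=\min\{1,(2KR+1-N(\varphi))_+\}$. The continuous map $\varphi\mapsto\mathcal G_{\beta(\varphi)}(\varphi)$ vanishes outside a compact set, so its image is relatively compact. Schauder's theorem gives a fixed point. By (5), it has $\beta(\varphi)=1$. ∎

### C.3 Proof of Theorem 3.6

We use the following result of [2], in the form given in [15, Sec. 1 and Thm. 1.1]. Let $e^{-W}$ be a centered log-concave probability density on a bounded open convex set $\Omega$, with $W$ and all its derivatives bounded. We call such a density *regular*. Then there is a smooth convex $\psi:\mathbb R^k\to\mathbb R$ such that $\nabla\psi:\mathbb R^k\to\Omega$ is a diffeomorphism, $\nabla^2\psi$ is positive definite and bounded, and

$$
e^{-W(\nabla\psi)}\det\nabla^2\psi=e^{-\psi}. \tag{6}
$$

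Let $X\sim e^{-\psi}$, $Y=\nabla\psi(X)$ and $\tau=\nabla^2\psi(X)$. Then $Y\sim e^{-W}$. For every smooth vector field $f$ on $\mathbb R^k$, integration by parts gives Fathi's identity [11]

$$
\mathbb E\,Y^\top f(Y)=\mathbb E\operatorname{tr}\big(\tau\,Df(Y)\big). \tag{7}
$$

Taking $f$ linear shows that $\mathbb E\tau=\operatorname{Cov}Y$.

**Lemma C.4.** If $e^{-W}$ is regular and $W(y)-|y|^2/2$ is convex, then $\mathbb E\tau^2\preceq\operatorname{Cov}Y$.

*Proof.* Fix $h\in\mathbb R^k$ and $\lambda\in(0,1)$. Put $\delta(x)=\nabla\psi(x+h)-\nabla\psi(x)$ and $T=\nabla\psi+\lambda\delta$. The map $T$ takes values in $\Omega$. It is the gradient of a strictly convex function, hence injective. Strong convexity of $W$, concavity of $\log\det$, and (6) give

$$
1\ge\int e^{-W(T)}\det DT\ \ge\ \mathbb E\exp\Big(-\lambda[\psi(X+h)-\psi(X)]+\tfrac{\lambda(1-\lambda)}2|\delta(X)|^2\Big).
$$

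Apply Jensen's inequality, divide by $\lambda$, and let $\lambda\to0$. Since $\mathbb E\nabla\psi(X)=0$,

$$
\mathbb E|\delta(X)|^2\le2\,\mathbb E\big[\psi(X+h)-\psi(X)-h^\top\nabla\psi(X)\big].
$$

Take $h=t\theta$, divide by $t^2$, and let $t\to0$. Bounded convergence gives $\mathbb E|\tau\theta|^2\le\theta^\top(\mathbb E\tau)\theta$. ∎

*Proof of Theorem 3.6.* By continuity, we may assume that $M$ is invertible. We may also assume that $W$ is smooth and finite. To see this, replace $Y$ by $\sqrt{1-\eta}\,Y+\sqrt\eta\,\Xi$, with $\Xi$ an independent standard Gaussian. This preserves the hypotheses by Prékopa's theorem, and the moments converge as $\eta\to0$.

Put $Q=(M^\top M)^{-1}$, and consider the fields $w=Q\nabla\zeta$ with $\zeta\in C_c^\infty(\mathbb R^k)$.

*Step 1: A bound from the Stein kernel.* We claim that

$$
2\,\mathbb E\,Y^\top Mw-\mathbb E\operatorname{tr}\big((Dw)^2\big)\le\mathbb E|MY|^2. \tag{8}
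$$

Restrict the law of $Y$ to a large ball and recenter it. The resulting density is regular, and every term of (8) converges as the ball grows. So it suffices to prove (8) for regular densities.

The matrix $J=Q^{1/2}\nabla^2\zeta\,Q^{1/2}$ is symmetric, and $\operatorname{tr}((Dw)^2)=|J|_F^2$. By (7), the left side of (8) is

$$
\mathbb E\big[2\operatorname{tr}(Q^{-1/2}\tau MQ^{1/2}J)-|J|_F^2\big]\le\mathbb E\,\big|Q^{-1/2}\tau MQ^{1/2}\big|_F^2 .
$$

Since $MQM^\top=I$, the right side equals $\operatorname{tr}(M^\top M\,\mathbb E\tau^2)$. Lemma C.4 now gives (8).

*Step 2: Duality.* Write $\mathcal Lw=\nabla W^\top w-\operatorname{div}w$. The functions $\mathcal Lw$ are dense among centered functions in $L^2(e^{-W})$, as in [5]. Indeed, a function $f$ orthogonal to all of them solves $\mathcal L(Q\nabla f)=0$ and is smooth by elliptic regularity. For a compactly supported cutoff $\eta$, this gives

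$$
\mathbb E|Q^{1/2}\nabla(\eta f)|^2=\mathbb Ef^2|Q^{1/2}\nabla\eta|^2 .
$$

Letting $\eta\uparrow1$ with $\sup|\nabla\eta|\to0$ shows that $f$ is constant.

Integration by parts gives $\mathbb E[f\mathcal Lw]=\mathbb E\,\nabla f^\top w$ and Bochner's identity

$$
\mathbb E(\mathcal Lw)^2=\mathbb E\operatorname{tr}\big((Dw)^2\big)+\mathbb E\,w^\top\nabla^2W\,w .
$$

Take $f(y)=u^\top y+y^\top My$, so that $\nabla f=u+My+M^\top y$. By density, $\operatorname{Var}f=\sup_w\{2\mathbb E[f\mathcal Lw]-\mathbb E(\mathcal Lw)^2\}$. Since $\nabla^2W\succeq I$,

$$
\operatorname{Var}f\le\sup_w\Big\{\mathbb E\big[2(u+MY)^\top w-|w|^2\big]+\mathbb E\big[2Y^\top Mw-\operatorname{tr}((Dw)^2)\big]\Big\}.
$$

The first expectation is at most $\mathbb E|u+MY|^2=|u|^2+\mathbb E|MY|^2$. The second is bounded by (8). ∎

### C.4 Proofs of Theorem 3.7 and Corollary 3.8

Suppose $y$ is centered with covariance $S$ and has density proportional to $e^{-\frac12y^\top Cy-V(y)}$, where $C\succ0$ and $V$ is convex. Apply Theorem 3.6 to $Y=C^{1/2}y$, with vector $C^{1/2}u$ and matrix $M=C^{1/2}AC^{-1/2}$. For all $u$ and $A$, this gives

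$$
\operatorname{Var}\big(y^\top C(u+Ay)\big)\le u^\top Cu+2\operatorname{tr}(CASA^\top). \tag{9}
$$

If $V$ is strongly convex, (9) also holds for $C\succeq0$: apply it with $C+\eta I$ and let $\eta\downarrow0$.

**Lemma C.5 (Reduction).** Let $0<\epsilon<\alpha/\max_vn_v$. Add $\epsilon|x_a|^2/2$ to each $V_a$ and subtract $\epsilon n_vI$ from each $P_v$. The EP fixed points of the two models correspond bijectively and have the same beliefs.

*Proof.* Adding $\epsilon|x_v|^2/2$ to each message preserves the beliefs and lowers each cavity Hessian $C_{av}$ by $\epsilon I$. We need only check that the cavities of an original fixed point stay positive definite. By (9) with $A=0$, we have $\Sigma_v\preceq C_{av}^{-1}$. So the message Hessians $\Sigma_v^{-1}-C_{av}$ are positive semidefinite. It follows that $C_{av}\succeq P_v\succ\epsilon I$. ∎

From now on, each $V_a$ is strongly convex.

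**Lemma C.6 (Characterization of fixed points).** The function $F$ is $C^1$ on $\mathcal Z$ and has compact sublevel sets. Its critical points correspond bijectively to EP fixed points.

*Proof.* *Step 1: The local maximization.* The function $\Psi_a$ is smooth on a neighborhood of $\{C\succeq0\}$ and strictly concave in $(g,C)$.

For $z\in\mathcal Z$, choose $\eta>0$ so that $V_a$ is bounded within distance $2\eta$ of $m_a$ and $8\eta^2\le\lambda_{\min}(\Sigma_a)$. Restrict the integral to the ball of radius $\eta$ about $m_a+\eta g/|g|$, or about $m_a$ if $g=0$. Jensen's inequality gives

$$
\Psi_a\le\text{const}-\eta|g|-\tfrac14\lambda_{\min}(\Sigma_a)\operatorname{tr}C,
$$

locally uniformly in $z$. There is therefore a unique maximizer $(g_{av},C_{av})_{v\in\partial a}$, and it is continuous in $z$.

Let $y=x-m_a$ follow the normalized integrand, and put $\Delta_{av}=\Sigma_v-\mathbb E\,y_vy_v^\top$. The necessary and sufficient conditions for a maximizer are

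$$
\mathbb Ey=0,\qquad\Delta_{av}\succeq0,\qquad C_{av}\Delta_{av}=0. \tag{10}
$$

By Danskin's theorem, $\Phi_a$ is $C^1$, with $\nabla_{m_v}\Phi_a=g_{av}$ and $\nabla_{\Sigma_v}\Phi_a=-C_{av}/2$. Thus $z$ is critical for $F$ exactly when

$$
\sum_ag_{av}=-\nabla U_v(m_v),\qquad\sum_aC_{av}=P_v+(n_v-1)\Sigma_v^{-1}. \tag{11}
$$

*Step 2: Fixed points are critical.* At a fixed point, write

$$
\chi_{av}(x)=\tfrac12(x-m_v)^\top C_{av}(x-m_v)-g_{av}^\top(x-m_v)+\text{const}. \tag{12}
$$

The mean of $q_a$ lies in the interior of its convex support, so $z\in\mathcal Z$. Moment matching gives (10) with $\Delta_{av}=0$. Hence the cavities are the unique maximizers and are determined by $z$. Identity (1) is exactly (11).

*Step 3: Critical points are fixed points.* By (9) with $A=0$ and by (10), we have $C_{av}\Sigma_vC_{av}\preceq C_{av}$. Conjugating by $\Sigma_v^{1/2}$ shows that $C_{av}\preceq\Sigma_v^{-1}$. At a critical point, (11) then gives

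$$
C_{av}=P_v+\sum_{b\in\partial v\setminus a}(\Sigma_v^{-1}-C_{bv})\succ0 .
$$

So $\Delta_{av}=0$. Define $\chi_{av}$ by (12), $q_v=\mathcal N(m_v,\Sigma_v)$ and $\varphi_{av}=-\log q_v-\chi_{av}$. By (11), these messages have exactly these cavities and beliefs. They form an EP fixed point.

*Step 4: Sublevel sets.* Define $\Phi_a$ by the same formula for all $m_a$. It is lower semicontinuous, being a supremum of continuous functions. If $m_a$ is not interior to $\{V_a<\infty\}$, take $C=0$ and send $g$ to infinity along the outward normal of a separating hyperplane. This shows that $\Phi_a=+\infty$ there.

Next, let $c_0+g_0^\top x$ be an affine minorant of $V_a$. Taking $g=g_0$ and $C=\Sigma_a^{-1}$ gives $\Phi_a\ge c_0+g_0^\top m_a-\frac12\log\det(2\pi e\Sigma_a)$. Hence $F$ is at least an affine function of $m$ plus

$$
\sum_v\big[U_v(m_v)+\tfrac12\operatorname{tr}(P_v\Sigma_v)-\tfrac12\log\det\Sigma_v\big].
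$$

This lower bound has compact sublevel sets in $\{(m,\Sigma):\Sigma_v\succ0\}$. Together with lower semicontinuity, that proves the claim. ∎

**Lemma C.7 (Local convexity).** Each $\Phi_a$ is convex along the geodesics (2).

*Proof.* Drop the index $a$. Let $A=\bigoplus_v\Sigma_v^{1/2}X_v\Sigma_v^{-1/2}$. Then $\Sigma(s_0+s)=e^{sA}\Sigma(s_0)e^{sA^\top}$, and $A\Sigma(s_0)$ is symmetric for every $s_0$. The calculation below uses only these two facts, so we present it at $s_0=0$.

Let $(g,C)$ be the maximizer there. Put

$$
C(s)=e^{-sA^\top}Ce^{-sA},\qquad\ell(s)=\Psi(z(s);g,C(s)).
$$

Then $\ell(s)\le\Phi(z(s))$, with equality at $0$. The term $\operatorname{tr}(C(s)\Sigma(s))$ is constant. With $y=x-m$, the part of the exponent that depends on $s$ is

$$
E(s)=g^\top(y-su)-\tfrac12(y-su)^\top C(s)(y-su).
$$

Let $S=\operatorname{Cov}y$ under the normalized integrand at $s=0$. Using $\mathbb Ey=0$, we find

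$$
E'(0)=-g^\top u+y^\top C(u+Ay),\qquad
\mathbb EE''(0)=-u^\top Cu-\operatorname{tr}(CASA^\top)-\operatorname{tr}(CA^2S).
$$

Since $\ell''(0)=-\mathbb EE''(0)-\operatorname{Var}E'(0)$, inequality (9) gives

$$
\ell''(0)\ge\operatorname{tr}(CA^2S)-\operatorname{tr}(CASA^\top).
$$

Both $C$ and $A$ are block diagonal, so we may replace $S$ by its block-diagonal part $\Sigma-\Delta$. The terms in $\Sigma$ cancel because $A\Sigma=\Sigma A^\top$. Also $\Delta C=0$ by (10). Therefore

$$
\ell''(0)\ge\operatorname{tr}(CA\Delta A^\top)\ge0 .
$$

So at each point, the continuous function $\Phi(z(s))$ is touched from below by a smooth function with nonnegative second derivative there. After adding $\eta s^2$ with $\eta>0$ and any affine function, it has no interior local maximum. It therefore lies below its chords. Let $\eta\to0$. ∎

*Proof of Theorem 3.7.* Along (2), $\log\det\Sigma_v(s)$ is affine. The prior terms have second derivative

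$$
\sum_v\Big[u_v^\top P_vu_v+2\operatorname{tr}\big(P_v\Sigma_v^{1/2}X_v^2e^{2sX_v}\Sigma_v^{1/2}\big)\Big],
$$

which is positive unless the geodesic is constant. With Lemma C.7, this proves strict convexity. So $F$ has at most one critical point. By Lemma C.6, it has a minimizer, which gives the only EP fixed point. ∎

*Proof of Corollary 3.8.* Compactness of the sublevel sets shows that each subproblem has a solution. At each step, $F$ decreases by at least the KL penalty. The iterates therefore stay in a compact set, the penalties tend to zero, and $z^{j+1}-z^j\to0$.

The gradient of the penalty is continuous and vanishes when its arguments coincide. Hence $\nabla F(z^{j+1})\to0$, and every limit point is the unique critical point.

For convexity of the subproblem, substitute $c=g+Cm_a$. For fixed $(c,C)$, $\Psi_a$ is affine in the first and second moments, so $\Phi_a$ is convex in them. The remaining terms are affine, apart from $-\frac12\sum_v\log\det\Sigma_v$, which is convex in these moments. ∎

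### C.5 Proofs of Theorem 4.2 and Corollary 4.3

Let $q^\beta$ and $Z_{\rm B}(\beta)$ refer to the BP fixed point for the factors $\beta V_a$.

**Lemma C.8 (Derivative of the Bethe evidence).** On $[0,1]$, $\log Z_{\rm B}(\beta)$ is continuously differentiable, with derivative $-\sum_a\mathbb E_{q_a^\beta}V_a$.

*Proof.* *Step 1: Continuity.* The messages lie in the compact set $\{N\le2KR\}$ of C.2. As $\beta'\to\beta$, every limit point is a fixed point of $\mathcal G_\beta$. By uniqueness, the messages are continuous in $\beta$.

Run the stationary processes $X,Y$ for $\beta,\beta'$ on $\hat G$, with independent initial states and the same noise. Their two drift functions, both evaluated at $Y$, differ by at most $|\beta-\beta'|\rho(\mathbf D)R$ in the norm $[\cdot]$. By (4),

$$
\tfrac12\tfrac d{dt}[X-Y]^2\le-\alpha[X-Y]^2+|\beta-\beta'|\rho(\mathbf D)R\,[X-Y].
$$

Letting $t\to\infty$ gives $\mathcal W_2(q_a^\beta,q_a^{\beta'})\le\kappa R|\beta-\beta'|$.

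*Step 2: Relative entropy.* Let $f=\log(q_a^{\beta'}/q_a^\beta)$. Its gradient has a uniform linear growth bound and tends to zero locally uniformly as $\beta'\to\beta$. Hence $\sup_x|\nabla f(x)|/(1+|x|)^2\to0$.

The beliefs are log-concave with bounded second moments, so their fourth moments are bounded too. An optimal coupling and Cauchy–Schwarz now give

$$
\mathrm{KL}(q_a^{\beta'}\|q_a^\beta)\le\mathbb E_{q_a^{\beta'}}f-\mathbb E_{q_a^\beta}f=o(1)\,\mathcal W_2(q_a^\beta,q_a^{\beta'})=o(|\beta-\beta'|).
$$

By data processing, the same holds for the variable beliefs.

*Step 3: Differentiation.* Let $\mathcal F_\beta(q)$ be the expression defining $-\log Z_{\rm B}$, with factors $\beta V_a$ and beliefs $q$. Identity (1) and consistency of the marginals give

$$
\mathcal F_\beta(q^{\beta'})-\mathcal F_\beta(q^\beta)=\sum_a\mathrm{KL}(q_a^{\beta'}\|q_a^\beta)-\sum_v(n_v-1)\mathrm{KL}(q_v^{\beta'}\|q_v^\beta)=o(|\beta-\beta'|).
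$$

Also $\mathcal F_{\beta'}(q^{\beta'})-\mathcal F_\beta(q^{\beta'})=(\beta'-\beta)\sum_a\mathbb E_{q_a^{\beta'}}V_a$. These expectations are continuous in $\beta'$ by Step 1, because $V_a$ has quadratic growth. Adding the two identities proves the lemma. ∎

*Proof of Theorem 4.2.* *Step 1: Four processes.* On $G$, let $X$ be stationary with law $p$, and let $X^0$ start at $0$ with the same noise. On $\hat G$, let $Y$ be stationary with the law of Lemma C.3, and let $Y^0$ start at $0$ with the same noise as $Y$. Define vectors in $\mathbb R^n$ by

$$
\omega_v=\|X_v\|+\|Y_{\hat v}\|,\qquad\xi_v(t)=\|X^0_v(t)\|+\|Y^0_{\hat v}(t)\|,
$$

$$
\delta_v(t)=\|X_v(t)-X_v^0(t)\|+\|Y_{\hat v}(t)-Y^0_{\hat v}(t)\| .
$$

They do not depend on how the noises on the two graphs are coupled. By Lemma C.2,

$$
|\omega|\le2R,\qquad|\xi(t)|\le2R,\qquad|\delta(t)|\le2Re^{-\alpha t}.
$$

*Step 2: Marginals.* Fix an $r$-acyclic factor $a$ and a lift $\hat a$. The map $\pi$ is injective on the variables at distance less than $r$ from $\partial\hat a$. We may therefore give each of them the Brownian motion of its image, and give the other variables fresh noise.

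The lifted process $X^0\circ\pi$ satisfies (3) at those variables. Apply Lemma C.1 to $X^0\circ\pi$ and $Y^0$, using $e\le\xi\circ\pi$. For $\hat v\in\partial\hat a$, the triangle inequality gives

$$
\|X_v(t)-Y_{\hat v}(t)\|\le\varepsilon_v:=\delta_v(t)+\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}\big(\mathbf D^r\xi(s)\big)_v\,ds. \tag{13}
$$

The vector $\varepsilon$ does not depend on $a$. Since $\mathbf D$ is symmetric, its operator norm is $\rho(\mathbf D)$. Take $t=r/(4\rho(\mathbf D))$ and use $r!\ge(r/e)^r$. Then

$$
|\varepsilon|\le2R\Big(e^{-\alpha t}+\frac{(\rho(\mathbf D)t)^r}{r!}\Big)\le2R\big(e^{-r/(4\kappa)}+(e/4)^r\big)\le4Re^{-r/(4\kappa)} .
$$

Every $v\notin\mathcal C_r$ is adjacent to an $r$-acyclic factor, so $\mathcal W_2(p_v,q_v)\le\varepsilon_v$. This proves the first bound.

*Step 3: Evidence.* For an $r$-acyclic factor, integrate $\nabla V_a$ along the segment between the coupled samples in (13). Since $\nabla V_a(0)=0$, Assumption 3.3 and Cauchy–Schwarz give

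$$
|\mathbb E_pV_a-\mathbb E_{q_a}V_a|\le\tfrac12\varepsilon^\top\mathbf D^a\omega .
$$

For any other factor, $\partial a\subseteq\mathcal C_r$ and both expectations lie in $[0,\frac12\omega^\top\mathbf D^a\omega]$. Summing over the factors gives

$$
\sum_a|\mathbb E_pV_a-\mathbb E_{q_a}V_a|\le4\kappa d\,e^{-r/(4\kappa)}+\tfrac12\rho(\mathbf D)\,|\omega\mathbf 1_{\mathcal C_r}|^2. \tag{14}
$$

The same estimate holds for the model with factors $\beta V_a$, with the unscaled $V_a$ inside the expectations and the corresponding $\omega$.

At $\beta=0$, the model is a product and $Z_{\rm B}=Z$. The derivative of $\log Z(\beta)$ is $-\sum_a\mathbb E_{p^\beta}V_a$. By Lemma C.8, integrating (14) over $\beta\in[0,1]$ bounds $|\log Z-\log Z_{\rm B}|$. When $\mathcal C_r$ is empty, this is the second claim. ∎

*Proof of Corollary 4.3.* Let $d_*$ bound the dimensions $d_v$. Gronwall's inequality applied to (3) gives $\max_v\xi_v(T)\le2\sqrt{2d_*T}\,e^{KT}$ for any $T>0$. Since $\omega\le\xi(T)+\delta(T)$ entrywise,

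$$
\frac{|\omega\mathbf 1_{\mathcal C_r}|}{\sqrt n}\le2e^{KT}\sqrt{\frac{2d_*T\,|\mathcal C_r|}n}+2\sqrt{\frac{d_*}\alpha}\,e^{-\alpha T}.
$$

Fix $r$, let $n\to\infty$, and then let $T\to\infty$. This shows that $|\omega\mathbf 1_{\mathcal C_r}|^2=o(n)$, uniformly in $\beta$.

For the marginals, use $\mathcal W_2(p_v,q_v)\le\omega_v$ on $\mathcal C_r$ and Theorem 4.2 elsewhere. For the evidence, integrate (14) and use $\rho(\mathbf D)\le K$. In both cases, divide by $n$, let $n\to\infty$, and then let $r\to\infty$. ∎
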